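\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\quot}{/\!\!/}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent{\bf Proof:} }{\mbox{ }\hfill$\square$\medskip}

\begin{document}
\title{Existence of convergent observers with autonomous error on homogeneous output spaces}
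\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A left invariant system on a Lie group with complementary observations projects to its homogeneous output space. Lageman, Trumpf and Mahony constructed an almost globally convergent observer with autonomous error on this space, given an invariant Riemannian metric and an invariant Morse--Bott cost. We study exactly when a smooth, locally exponentially stable observer with these two properties exists. On any homogeneous space, the basin of a complete, locally exponentially stable error flow is shown to be equivariantly diffeomorphic to the isotropy representation. Necessary and sufficient conditions for existence are then obtained for three classes of spaces. For compact spaces the condition is the existence of an invariant metric. For real algebraic spaces with reductive stabiliser we determine the largest attainable basin, up to a null set. It has full measure for all complex spaces of this kind, and for a semisimple algebraic symmetric space it has full measure precisely when the exponential map has dense image. Finally, we decide existence for every homogeneous space of $SE(n)$. The resulting observers cover many spaces without an invariant metric, including the spaces of lines and planes.
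\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

Much of the appeal of observers for invariant systems comes from the autonomy of their error dynamics: one stability proof covers every input and every trajectory. This property lies behind the complementary attitude filters \cite{Metni,MHP} and their generalisations to Lie groups \cite{BMR,LTM10}. Lageman, Trumpf and Mahony \cite{LTM08} considered a left invariant system on a group $G$ with complementary outputs in a homogeneous space $M=G/H$. They showed that its minimal realisation evolves on $M$, and that an observer with state in $M$ has autonomous error exactly when its innovation is equivariant. Their convergence theorem \cite[Section 5]{LTM08} gives almost global convergence of such an observer, provided that $M$ carries an invariant Riemannian metric and an invariant Morse--Bott cost with a single local minimum. The metric hypothesis excludes common measurements, such as a line seen from a moving rigid body. Subsequent work has mostly placed the observer state on the group \cite{MTH13,MHT20}, an architecture that has led to bias compensation \cite{Khos}, the equivariant filter \cite{EqF}, and a characterisation of the systems that possess a synchronous model \cite{vGM}. It requires $\dim H$ more states than the minimal realisation. Related work treats linear observed systems on manifolds with a connection \cite{LiuShen}, and almost global tracking on Riemannian homogeneous spaces using a lift of the reference to the group \cite{WK}. To our knowledge, it has not been determined on which spaces the conclusion of \cite{LTM08} can hold with the observer state in $M$ itself.

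We address this question here. By an \emph{almost global observer} we mean a smooth observer on $M$ whose canonical error is autonomous, locally exponentially stable, and convergent from almost every initial condition. The main results are as follows.
\begin{enumerate}
\item On every homogeneous space, the basin of a complete, locally exponentially stable error flow is $H$-equivariantly diffeomorphic to the tangent space. This characterises the spaces with a complete and globally convergent error flow of this kind (Theorem~\ref{thm:cell}, Corollary~\ref{cor:cell}).
\item An invariant metric alone guarantees an almost global observer. For compact $M$ it is also necessary, even for convergence from a set of positive measure (Theorem~\ref{thm:compact}).
\item For real algebraic $M$ with reductive stabiliser, an almost global observer exists if and only if every chamber of the $H$-action has the reference output in its closure (Theorem~\ref{thm:red}). This always holds in the complex case. For semisimple algebraic symmetric spaces it is equivalent to density of the exponential image (Corollaries~\ref{cor:complex} and~\ref{cor:sym}).
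\item For $G=SE(n)$ and any closed subgroup $H$, let $W$ be a minimal $H$-invariant affine subspace of $\R^n$. An almost global observer exists if and only if $\dim W\le1$ or $H$ contains all translations along $W$ (Theorem~\ref{thm:se}).
\end{enumerate}
Several classical ideas are used. The first result combines homogeneity with the normal form theory of sinks \cite{Sternberg}, in the eigenfunction formulation of Kvalheim and Revzen \cite{KR}. Its coordinates resemble the log-linear error coordinates of \cite{BB}, and are smooth analogues of the Cayley maps of \cite{LPR}. The third result uses the real slice theorem \cite{Luna,RS,HSS} and an equivariant version of the construction of a dense open cell in a manifold \cite{DH}.

Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:structure} derives the restrictions that stability imposes on the output space. Observers are constructed in Section~\ref{sec:synthesis}, which contains the existence criteria and the lift to the group. Section~\ref{sec:example} works out an observer for lines in space, and Section~\ref{sec:conclusions} concludes.

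%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Observers with autonomous error on the output space}\label{sec:problem}

This section fixes notation and restates the design problem in terms of a single vector field.

Let $G$ be a connected Lie group with Lie algebra $\g$, and let $h$ be a transitive right action of $G$ on a connected manifold $M$. We work with the associated left action $Sx=h(S^{-1},x)$ and write $S_*$ for its tangent map. For $w\in\g$ put $w_M(x)=\frac{d}{dt}\big|_{t=0}\exp(tw)x$. Fix a reference output $y_0\in M$, with stabiliser $H$ and stabiliser algebra $\h$. The \textbf{isotropy representation} is the action of $H$ on $T:=T_{y_0}M$. Sets, functions and vector fields on $M$ are called invariant if they are $H$-invariant. An \emph{invariant metric}, however, always means a $G$-invariant Riemannian metric. By averaging, one exists if and only if the isotropy representation is bounded.

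The system and its projection to $M$ are
\begin{equation}\label{eq:sys}
\dot X=Xu,\qquad y=X^{-1}y_0,\qquad \dot y=-u_M(y),
\end{equation}
where the input $u$ is measured and locally integrable. We consider observers
\begin{equation}\label{eq:obs}
\dot{\hat y}=-u_M(\hat y)+\alpha,
\end{equation}
with an innovation $\alpha$ that vanishes for $\hat y=y$. The canonical error of \cite{LTM08} is $e=X\hat y$. It is a function of $(\hat y,X)$; the pair $(\hat y,y)$ determines it only up to the action of $H$ (cf.\ \cite{MHT20}). Since $\dot e=X_*\alpha$, the error obeys an autonomous equation $\dot e=V(e)$ exactly when $V$ is invariant and
\begin{equation}\label{eq:alpha}
\alpha(\hat y,Sy_0)=S_*V(S^{-1}\hat y),\qquad S\in G.
\end{equation}
These are the equivariant innovations of \cite{LTM08}: they satisfy $\alpha(S\hat y,Sy)=S_*\alpha(\hat y,y)$. Local sections of $G\to M$ show that $\alpha$ is smooth when $V$ is.

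\begin{definition}
A \textbf{stabilising field} on an invariant open set $U\ni y_0$ is a smooth invariant vector field $V$ on $U$ with $V(y_0)=0$ and Hurwitz linearisation $A\colon T\to T$. Its \textbf{basin} is the set of points whose solution exists for all $t\ge0$ and tends to $y_0$. The observer \eqref{eq:obs}, \eqref{eq:alpha} is an \textbf{almost global observer} if $V$ is a stabilising field on all of $M$ whose basin has full measure.
\end{definition}

The observers of Theorems~\ref{thm:compact}, \ref{thm:red} and~\ref{thm:se} will be constructed with complete fields. The non-existence statements in these theorems do not assume completeness.

\begin{remark}
In \cite{LTM08} the term `reductive homogeneous space' refers to a space with an invariant metric. Below, `reductive' is used in the sense of algebraic groups, and reductive stabilisers may have unbounded isotropy representation.
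\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Structure of stable error dynamics}\label{sec:structure}

The error field is obtained from the innovation by freezing the measurement. In this section we freeze the estimate and vary the measurement, which produces equivariant maps into the vector space $T$.

\begin{lemma}\label{lem:L}
Let $V$ be a stabilising field on $U$. Then $L(y)=-A^{-1}\alpha(y_0,y)$ defines a smooth $H$-equivariant map from an invariant neighbourhood of $y_0$ to $T$, with $L(y_0)=0$ and $T_{y_0}L=\id$. If $U=M$, then $L$ is defined on $M$.
\end{lemma}

\begin{proof}
Formula \eqref{eq:alpha} defines $\alpha$ on a $G$-invariant open neighbourhood of the diagonal, which is $M\times M$ if $U=M$. Equivariance of $L$ follows from that of $\alpha$, since $A$ commutes with $H$. Differentiating $\alpha(y,y)=0$ at $y_0$ shows that the derivative of $\alpha(y_0,\cdot)$ is $-A$.
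\end{proof}

\begin{definition}
A \textbf{linear cell} is an invariant open set $B\ni y_0$ that admits an $H$-equivariant diffeomorphism $z\colon B\to T$ with $z(y_0)=0$.
\end{definition}

\begin{theorem}\label{thm:cell}
On any homogeneous space, the basin of a complete stabilising field is a linear cell.
\end{theorem}

\begin{proof}
Let $B$ be the basin, which is open and invariant, and let $\varphi_t$ be the flow. Choose $\lambda>0$ and an integer $r\ge1$ such that $\lambda<|\re\nu|<(r+1)\lambda$ for every eigenvalue $\nu$ of $A$. In a chart centred at $y_0$, the map $\varphi_t$ and each of its spatial derivatives are $O(e^{-\lambda t})$ as $t\to\infty$, locally uniformly on $B$. For orders zero and one this follows from exponential stability. A higher derivative solves the variational equation with a forcing term that is at least quadratic in the lower derivatives, so the estimate follows by induction.

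Let $I\subset C^\infty(B,\C)$ consist of the functions with zero $r$-jet at $y_0$, and let $J=C^\infty(B,\C)/I$ be the finite-dimensional space of jets. The derivation $V$ acts on $I$ and on $J$. For $f\in I$, the chain rule shows that $f\circ\varphi_t$ and all its derivatives are $O(e^{-(r+1)\lambda t})$. Hence, for each eigenvalue $\nu$ of $A$, the operator $V-\nu$ is bijective on $I$, with inverse
\[
f\mapsto-\int_0^\infty e^{-\nu t}f\circ\varphi_t\,dt .
\]
Let $\mathcal F_\nu$ and $J_\nu$ be the generalised $\nu$-eigenspaces of $V$ in $C^\infty(B,\C)$ and in $J$. The jet map $\mathcal F_\nu\to J_\nu$ is then injective. It is also surjective: if $(V-\nu)^mf\in I$, subtract from $f$ the element of $I$ with the same image under $(V-\nu)^m$.

Let $\ell\in T^*\otimes\C$ be a generalised eigenvector of $A^*$ with eigenvalue $\nu$. Define $z_\ell\in\mathcal F_\nu$ as the function whose jet is the $J_\nu$-component of the jet of $\ell\circ L$, and extend linearly in $\ell$. By Lemma~\ref{lem:L} and the invariance of $V$, this construction commutes with $H$. It also commutes with complex conjugation. Thus $z_\ell=\ell\circ z$ for a smooth equivariant map $z\colon B\to T$. On first order jets the construction is the identity, so $z(y_0)=0$ and $T_{y_0}z=\id$.

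Choose a basis $\ell_i$ of generalised eigenvectors, with eigenvalues $\nu_i$, and put $z_i=\ell_i\circ z$. The monomial $\prod z_j^{m_j}$ is a generalised eigenfunction of $V$ with eigenvalue $\sum m_j\nu_j$, and the monomials of degree at most $r$ give a basis of $J$. Therefore $Vz_i\in\mathcal F_{\nu_i}$ is a linear combination of monomials with $\sum m_j\nu_j=\nu_i$. The nonlinear ones involve only variables with $|\re\nu_j|<|\re\nu_i|$. It follows that $z$ relates $V$ to a polynomial field on $T$ that is a cascade of Hurwitz linear systems, each forced by a polynomial without constant term in the earlier variables. The flow $\tilde\varphi_t$ of this field is complete, and all its solutions tend to zero.

We now have $z=\tilde\varphi_{-t}\circ z\circ\varphi_t$ for all $t\in\R$, and $z$ is a diffeomorphism near $y_0$. Taking $t$ large shows that $z$ is an injective local diffeomorphism on $B$. Its image contains a neighbourhood of zero and is preserved by every $\tilde\varphi_{-t}$, so it equals $T$.
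\end{proof}

Conversely, on a linear cell the equation $\dot z=-kz$, $k>0$, defines a complete stabilising field that attracts every point. This gives the following criteria.

\begin{corollary}\label{cor:cell}
Let $M$ be any homogeneous space.
\begin{enumerate}
\item There is a complete stabilising field with basin $M$ if and only if $M$ is a linear cell.
\item There is a complete stabilising field on some invariant open set, with basin of full measure in $M$, if and only if $M$ contains a linear cell of full measure.
\end{enumerate}
In both cases the error dynamics can be chosen as $\dot z=-kz$.
\end{corollary}

The field in the second statement need not extend smoothly to $M$. Smoothness on a compact space has the following consequence, for which exponential stability is not needed. It is related to the fact that compact groups of sub-Riemannian isometries preserve a Riemannian metric \cite{CLD}, but the proof is direct.

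\begin{proposition}\label{prop:obstruction}
Let $M$ be compact and let $V$ be a smooth invariant field on $M$. If the solutions that tend to $y_0$ have initial values in a set that is not null, then $M$ has an invariant metric.
\end{proposition}

\begin{proof}
Put $\alpha_y=\alpha(\cdot,y)$, so that $S_*\alpha_y=\alpha_{Sy}$ and $V=\alpha_{y_0}$. The fields $\alpha_y$ and their iterated brackets span a $G$-invariant distribution. It has constant rank and is involutive, so it defines a foliation to which $V$ is tangent. A solution that tends to $y_0$ eventually stays in a foliation chart around $y_0$, and hence in one plaque. That plaque is closed in the chart and must contain $y_0$. All these solutions therefore lie in the leaf through $y_0$. A leaf of positive codimension is null, so the distribution is $TM$.

Choose $m$ such that the brackets of length at most $m$ span $T$. Their values
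\[
[\alpha_{y_1},[\alpha_{y_2},\dots,\alpha_{y_j}]\dots](y_0),\qquad j\le m,\quad y_1,\dots,y_j\in M,
\]
form a compact $H$-invariant set that spans $T$. Thus the isotropy representation is bounded.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Observer synthesis}\label{sec:synthesis}

Each design in this section starts from a stabilising field on a large invariant open set. The field is then slowed down near the boundary so that it extends to $M$.

\begin{lemma}\label{lem:slow}
Let $E$ be a stabilising field on $U$. Let $\phi_j\colon M\to[0,1]$, $j\ge1$, be smooth invariant functions whose supports lie in $U$ and which have no common zero in $U$. There are constants $0<\epsilon_j\le2^{-j}$ such that $\psi=\sum\epsilon_j\phi_j$ is smooth and $\psi E$, extended by zero, is a stabilising field on $M$ with the same basin as $E$. It is complete if $E$ is complete.
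\end{lemma}

\begin{proof}
Each $\phi_jE$ extends smoothly by zero. Exhaust $M$ by compact sets, and choose $\epsilon_j$ so that $\epsilon_j\phi_j$ and $\epsilon_j\phi_jE$ have $C^j$-norm at most $2^{-j}$ on the $j$th set. Both series then converge with all derivatives on compact sets. On $U$ we have $0<\psi\le1$, so the orbits are unchanged and completeness is preserved. The linearisation is multiplied by $\psi(y_0)>0$. Finally, $\psi$ is bounded away from zero on each forward orbit that tends to $y_0$, so the basins agree.
\end{proof}

\subsection{Riemannian and compact output spaces}

We use the following standard facts \cite{Sakai}. At any point of a complete connected Riemannian manifold, the distance to the cut locus is a continuous function of the direction, with values in $(0,\infty]$. The shorter tangent vectors form a star-shaped open set, the \emph{injectivity domain}. The exponential map takes it diffeomorphically onto an open set of full measure.

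\begin{theorem}\label{thm:compact}
If $M$ has an invariant metric, then it has an almost global observer, and the innovation can be chosen as $-\grad_1f$ for a smooth invariant cost $f$. For compact $M$ the following are equivalent:
\begin{enumerate}
\item $M$ has an almost global observer;
\item some smooth observer with autonomous error has $e(t)\to y_0$ for a set of initial errors of positive measure;
\item $M$ has an invariant metric.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:obstruction} only the first assertion requires proof. An invariant metric is complete. The injectivity domain $D\subset T$ is preserved by $H$ and, by continuity of the cut distance, by the closure of the image of $H$ in $O(T)$. Averaging over this compact group gives countably many invariant bump functions, compactly supported in $D$ and without common zero. Apply Lemma~\ref{lem:slow} to the field $\dot v=-v$ in normal coordinates. The resulting field has a basin $B$ of full measure. It is complete, because its norm is at most the distance to $y_0$.

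For the gradient form, take $z\colon B\to T$ from Theorem~\ref{thm:cell}. Let $\chi$ be smooth, with $\chi'>0$ on $[0,1)$ and $\chi=0$ on $[1,\infty)$. For sufficiently small $\epsilon_j>0$, the function $F=\sum\epsilon_j\chi(|z|^2/j)$ extends by zero to a smooth invariant function on $M$ with bounded gradient. Its only critical point in $B$ is the nondegenerate minimum $y_0$. It is negative on $B$, and its sublevel sets for negative levels are compact subsets of $B$. Hence $-\grad F$ is a complete stabilising field with basin $B$. Put $f(\hat y,Sy_0)=F(S^{-1}\hat y)$.
\end{proof}

The construction does not use connectedness of $G$. As an instance of the negative statement, consider an image point under homographies, so that $G=SL(3,\R)$ and $M=\R P^2$. The isotropy representation is unbounded, and no smooth observer on $M$ with autonomous error has $e(t)\to y_0$ on a set of positive measure.

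\subsection{Output spaces with reductive stabiliser}

A \emph{real reductive group} is a subgroup of finite index in the real points of a reductive algebraic group defined over $\R$. Throughout this subsection we assume:
\begin{itemize}
\item[(R)] $H$ is real reductive, and $M$ is $H$-equivariantly diffeomorphic to a closed invariant submanifold of a rational representation of $H$.
\end{itemize}
This holds when $G$ is the identity component of $\mathbf G(\R)$ for any linear algebraic group $\mathbf G$ over $\R$, and $H=G\cap\mathbf H(\R)$ for a reductive $\R$-subgroup $\mathbf H$. Indeed, $\mathbf G/\mathbf H$ is then affine, it has a closed equivariant embedding in a representation, and $M$ is a component of its real points. These are the real algebraic spaces referred to in the introduction.

We need three known facts, valid for any action satisfying (R); see \cite{Birkes,Luna,RS,HSS}.
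\begin{itemize}
\item[(F1)] Each orbit closure contains exactly one closed orbit. Let $\pi\colon M\to M\quot H$ be the resulting map to the set of closed orbits. The quotient topology is locally compact, Hausdorff and second countable. Every invariant neighbourhood of a closed orbit contains an open one that is \emph{saturated}, that is, a union of fibres of $\pi$.
\item[(F2)] If $Hx$ is closed, its stabiliser $H_x$ is real reductive and acts rationally on $N_x=T_xM/T_x(Hx)$. An invariant neighbourhood of $Hx$ is equivariantly diffeomorphic to an invariant neighbourhood of the zero section in $H\times_{H_x}N_x$, with $x$ corresponding to $[1,0]$.
\item[(F3)] For a rational representation $N$, let $\rho_N$ be a sum of even powers, all of the same degree, of nonconstant homogeneous generators of the invariant polynomials (the empty sum is zero). Then $\rho_N(v)=0$ if and only if the orbit closure of $v$ contains $0$. The sets $\{\rho_N<c\}$, $c>0$, form a basis of invariant neighbourhoods of $0$.
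\end{itemize}
For a closed orbit $Hx$, write $N_x=N_x^0\oplus N'_x$, where $N_x^0$ is the space of $H_x$-fixed vectors and $N'_x$ is its invariant complement.

\begin{definition}
A closed orbit $Hx$ is \textbf{regular} if $N'_x$ has no nonconstant invariant polynomial. A point is regular if the closed orbit in its orbit closure is regular. Let $M^\circ$ be the set of regular points and $Q=\pi(M^\circ)$. A \textbf{chamber} is the preimage under $\pi$ of a connected component of $Q$.
\end{definition}

The next lemma records the usual properties of the open strata of such an action.

\begin{lemma}\label{lem:reg}
The set $M^\circ$ is open, $Q$ is a manifold, and $\pi\colon M^\circ\to Q$ is equivariantly locally trivial, with local sections consisting of points with closed orbits. The complement of $M^\circ$ lies in a countable union of submanifolds of positive codimension. If the action is complex algebraic, their real codimension can be taken to be at least two.
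\end{lemma}

\begin{proof}
By (F1)--(F3), a closed orbit $Hx$ has neighbourhoods of the form
\begin{equation}\label{eq:slice}
O\times\bigl(H\times_{H_x}\{\rho_{N'_x}<c\}\bigr),\qquad O\text{ a ball in }N_x^0,
\end{equation}
that lie in a saturated open part of the neighbourhood in (F2). They are themselves saturated, because continuous invariant functions are constant on the fibres of $\pi$. If $Hx$ is regular, then $\rho_{N'_x}=0$. The closed orbits in \eqref{eq:slice} are then the sets $\{o\}\times H/H_x$, all of them are regular, and $\pi$ is the projection to $O$. These projections give charts on $Q$. A transition map is a smooth section followed by a projection, and so is smooth. This proves the first assertion.

For the rest, use induction on the dimension of $H$ and then on its number of components. A point $(o,[S,v])$ of \eqref{eq:slice} is regular exactly when $v$ is regular for the action of $H_x$ on $N'_x$. This is because closed orbits correspond, and their normal representations differ by the trivial summand $N_x^0$. If $\rho_{N'_x}=0$, all points are regular. Otherwise the zero set of $\rho_{N'_x}$ is a proper algebraic subset. In the complex case it is the null cone of a complex representation, and so is complex algebraic. The remainder of $N'_x$ is covered by slice neighbourhoods of nonzero closed orbits. Their stabilisers are proper subgroups of $H_x$, so the induction hypothesis applies to their normal representations. Countably many neighbourhoods suffice at each stage.
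\end{proof}

\begin{theorem}\label{thm:red}
Assume {\rm(R)}, and let $M^+$ be the union of the chambers that have $y_0$ in their closure.
\begin{enumerate}
\item The basin of any stabilising field on $M$ is contained in $M^+$ up to a null set.
\item There is a complete stabilising field on $M$ whose basin equals $M^+$ up to a null set.
\end{enumerate}
In particular, $M$ has an almost global observer if and only if every chamber has $y_0$ in its closure.
\end{theorem}

\begin{proof}
\emph{Step 1: solutions cannot leave a chamber.} Let $\varphi_t$ be the local flow of a smooth invariant field. Suppose that a solution $x(t)$ starts in $M^\circ$ and first leaves it at time $t_1$. Let $Hp$ be the closed orbit in $\overline{Hx(t_1)}$; it is not regular. For small $\delta>0$, the points whose solutions exist on $[-\delta,\delta]$ form an invariant neighbourhood of $p$. This contains a saturated open neighbourhood $U$.

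Choose $0<s<\min(\delta,t_1)$ with $p'=\varphi_{-s}(p)\in U$. Since $\varphi_s|_U$ is an equivariant open embedding, $Hp'$ is closed in $U$, and hence in $M$ by saturation. It has the same stabiliser and normal representation as $Hp$, so it is not regular. But $p'\in\overline{Hx(t_1-s)}$ by continuity, which contradicts the regularity of $x(t_1-s)$. Solutions therefore remain in their chamber. As $M\setminus M^\circ$ is null, the first assertion follows.

\emph{Step 2: a small basin.} By (F2), identify an invariant neighbourhood of $y_0$ with one of $0\in T$. By (F1) it contains the preimage of a compact neighbourhood of $\pi(y_0)$, which is closed in $M$. After rescaling the identification, (F3) allows us to assume that $\{\rho_T\le2\}$ lies in this preimage, and is thus closed in $M$. Let $\theta$ be smooth and nondecreasing, with $\theta(s)=s$ for $s\le1$ and $\theta$ constant for $s\ge2$. Then $\theta\circ\rho_T$ extends by a constant to a smooth invariant function $\rho$ on $M$. The field
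\[
E(v)=-(1-\rho_T(v))\,v
\]
is a complete stabilising field on $\{\rho<1\}$ and attracts this whole set. Let $\bar\rho$ be the function induced by $\rho$ on $Q$. Its infimum is zero on each component of $Q^+=\pi(M^+)$.

\emph{Step 3: enlarging the basin.} Fix a finite measure $\mu$ with smooth positive density on $Q^+$, and put $c_j=j/(j+1)$. We construct equivariant diffeomorphisms $\Psi_j$ of $M$, starting with $\Psi_1=\id$. They will induce diffeomorphisms $\bar\Psi_j$ of $Q$ that preserve each component, and will satisfy
\begin{equation}\label{eq:engulf}
\Psi_{j+1}=\Psi_j\ \text{ on }\{\rho\le c_j\},\qquad
\mu\bigl(Q^+\setminus\bar\Psi_{j+1}\{\bar\rho<c_{j+1}\}\bigr)<1/j .
\end{equation}

Given $\Psi_j$, consider the closed set $C=\bar\Psi_j\{\bar\rho\le c_j\}$ and its open neighbourhood $O=\bar\Psi_j\{\bar\rho<c_{j+1}\}$. Every component of $Q^+$ meets $C$. Hence every component $Q'$ of $Q^+\setminus C$ has a boundary point in $C$, and so contains a point $q\in O$. Equip $Q'$ with a complete metric and use normal coordinates on the injectivity domain at $q$. Compact star-shaped subsets of this domain exhaust $Q'$ up to a null set. Each of them can be moved into $O$ by the flow of a radial field, cut off so as to have compact support in $Q'$. Doing this in finitely many components, we obtain a field $Z$ with compact support in $Q^+\setminus C$ whose time-one map $\bar\Phi$ satisfies
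\[
\mu\bigl(Q^+\setminus\bar\Phi^{-1}(O)\bigr)<1/j .
\]

Lift $Z$ to an invariant field on $M^\circ$, using the trivialisations of Lemma~\ref{lem:reg} and a partition of unity on $Q$. The lift extends smoothly by zero, because $\pi^{-1}(\supp Z)$ is closed in $M$. It is also complete. To see this, note that the closed orbits over $\supp Z$ all meet one compact set. For some $\delta>0$ they therefore lie in the invariant open set on which solutions exist for $|t|\le\delta$. An invariant open set that contains a closed orbit contains the whole corresponding fibre of $\pi$. Thus solutions exist for $|t|\le\delta$ from every point of $M$, which implies completeness. If $\Phi$ is the time-one map of the lift, then $\Psi_{j+1}=\Phi^{-1}\circ\Psi_j$ satisfies \eqref{eq:engulf}.

\emph{Step 4: the limit.} Define $\Psi=\Psi_j$ on $\{\rho\le c_j\}$. This is an equivariant open embedding of $\{\rho<1\}$, equal to the identity near $y_0$. By \eqref{eq:engulf}, and since $\pi$ is a submersion on $M^\circ$, its image $B$ contains almost all of $M^+$. The field $\Psi_*E$ is a complete stabilising field on $B$ with basin $B$. Choose smooth functions $\chi_j$ with values in $[0,1]$, positive on $[0,c_j)$ and zero on $[c_j,\infty)$. Lemma~\ref{lem:slow}, applied with $\phi_j=\chi_j\circ\rho\circ\Psi_j^{-1}$, gives a complete stabilising field on $M$ with basin $B$. Together with Step~1 this proves the second assertion.
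\end{proof}

\begin{corollary}\label{cor:complex}
If $G$ is a connected complex linear algebraic group and $H$ is a complex reductive subgroup, then $G/H$ has an almost global observer.
\end{corollary}

\begin{proof}
Regard the groups as real algebraic groups. By Lemma~\ref{lem:reg} and transversality, $M^\circ$ is connected and dense. It is therefore the only chamber, and its closure contains $y_0$.
\end{proof}

For symmetric spaces the criterion has a geometric form. Let $\mathbf G$ be a connected semisimple algebraic group with an involution $\sigma$, both defined over $\R$. Let $G$ be the identity component of $\mathbf G(\R)$, let $H=G^\sigma$, and let $\q\subset\g$ be the $(-1)$-eigenspace of $\sigma$. Identify $M=G/H$ with $\{S\sigma(S)^{-1}:S\in G\}$. Then $y_0=1$, the group $H$ acts by conjugation, and the geodesics through $y_0$ sweep out $\exp\q$.

\begin{corollary}\label{cor:sym}
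For such a symmetric space, $M^+=M^\circ\cap\exp\q$. It has an almost global observer if and only if $\exp\q$ is dense in $M$.
\end{corollary}

\begin{proof}
We use two standard facts. First, $Hx$ is closed exactly when $x$ is semisimple \cite{Rich,Birkes}. Second, let $\fa\subset\q$ be a Cartan subspace, that is, a maximal abelian subspace consisting of semisimple elements. Its nonzero weights on $\g\otimes\C$ form a possibly non-reduced root system, and each coroot $\beta^\vee$ is the semisimple element of an $\mathfrak{sl}_2$-triple \cite{Rich,Helgason}. In particular $\exp(2\pi i\beta^\vee)=1$.

Let $x$ be semisimple, and denote the fixed spaces of $\Ad_x$ by a superscript $x$. Right translation identifies $T_xM$ with $(1-\Ad_x\sigma)\g$ and $T_x(Hx)$ with $(1-\Ad_x\sigma)\h$. The orthogonal space of the latter in the former, for the Killing form, is $\q^x$. This form is nondegenerate on $\q^x$ and on $\h^x$. Hence $N_x\cong\q^x$, and $N'_x$ has a nondegenerate invariant quadratic form. Thus $Hx$ is regular exactly when $H_x$ acts trivially on $\q^x$, and by \eqref{eq:slice} all regular points have closed orbits. For regular $x$ we have $[\h^x,\q^x]=0$, and invariance of the Killing form gives $[\q^x,\q^x]=0$. So $\fa=\q^x$ is central in $\g^x$, and consists of semisimple elements.

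The conjugates of the points $x'=x\exp a$, with $a\in\fa$ small, fill a neighbourhood of the regular point $x$. For these points $\q^{x'}\supset\fa$, with equality by semicontinuity. Any logarithm of $x'$ in $\q$ lies in $\q^{x'}$. Consequently $x'\in\exp\q$ if and only if $x\in\exp\fa$. This shows that $M^\circ\cap\exp\q$ is a union of chambers. It contains $M^+$, because $\exp\q$ is a neighbourhood of $y_0$.

Conversely, let $x=\exp Y$ be regular, with $Y\in\q$. Then $Y\in\fa=\q^x$, so $\fa$ is a Cartan subspace. Call the nonempty sets $\{\beta=2\pi im\}\subset\fa$, for roots $\beta$ and $m\in\Z$, walls. After perturbing $Y$ we may assume that it lies in a component $\mathcal A$ of the complement of the walls. For $Y'\in\mathcal A$ we have $\q^{\exp Y'}=\fa$, so the stabiliser of $\exp Y'$ normalises $\fa$. The normaliser acts on $\fa$ through a finite group, since it permutes the roots. The point $\exp Y'$ is regular exactly when its stabiliser in this finite group is trivial. For a finite linear group, the free part of an invariant ball is dense and has connected quotient \cite[Chapter IV]{Bredon}. Apply this near each point of the connected set $\mathcal A$. It follows that the regular points are dense in $\exp\mathcal A$ and all belong to the chamber of $x$.

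It remains to find $Y_0\in\overline{\mathcal A}$ with $\exp Y_0=1$. Walls of codimension two do not separate. Since the conjugate of a root is a root, walls of codimension one come from roots that are real or purely imaginary on $\fa$. The imaginary roots form a root system, whose affine Weyl group acts transitively on the alcoves cut out by their walls. The closure of the alcove containing $Y$ therefore contains an integer combination $Y_0$ of the vectors $2\pi i\beta^\vee$, with $\beta$ imaginary. We have $\exp Y_0=1$. A real root takes a value in $\R\cap2\pi i\Z=\{0\}$ at $Y_0$, so the segment from $Y$ to $Y_0$ crosses no wall of codimension one. Hence $Y_0\in\overline{\mathcal A}$ and $x\in M^+$.

Finally, chambers are open and their union is dense. So $\exp\q$ is dense exactly when it contains every chamber, and Theorem~\ref{thm:red} applies.
\end{proof}

\begin{example}
\rm The relative kinematics $\dot Y=Yu_2-u_1Y$ on a group $G_1$ form the projected system of the symmetric space $(G_1\times G_1)/G_1$. An almost global observer exists for $G_1=SO_0(2,1)$, whose exponential map is onto, and for $G_1=SL(n,\C)$, $n\ge2$. Neither has a bi-invariant Riemannian metric. None exists for $G_1=SL(3,\R)$, since the matrices with two distinct negative eigenvalues form an open set without real logarithms.
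\end{example}

\subsection{Output spaces of the Euclidean group}

Stabilisers in $SE(n)$ are often neither reductive nor algebraic, and we treat them directly. We write $(R,p)$ for the motion $x\mapsto Rx+p$, so that
\begin{equation}\label{eq:Ad}
\Ad_{(R,p)}(\Omega,b)=(R\Omega R^{-1},\,Rb-R\Omega R^{-1}p).
\end{equation}
The following fact goes back to Bieberbach for discrete groups. We include a proof for closed groups.

\begin{lemma}\label{lem:flat}
Let $H\subset SE(n)$ be closed, and let $W$ be a minimal nonempty $H$-invariant affine subspace. Then $W$ lies within bounded distance of any orbit $Hx\subset W$.
\end{lemma}

\begin{proof}
Suppose not. Then $W$ contains arbitrarily large open balls that miss the closed set $Hx$ and touch it. Using $H$, we may assume that they touch it at $x$. In the limit an open half-space of $W$ misses $Hx$, so the closed convex hull $C$ of $Hx$ is a proper subset of $W$.

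Let $W_1$ be the largest linear space of translations that preserve $C$. The group $H$ acts by isometries on $W/W_1$ and preserves $C/W_1$, which contains no line. The linear functionals that are positive on the nonzero recession directions of $C/W_1$ form a nonempty open convex cone. Averaging over the closure of the linear parts of $H$ gives an invariant element $\ell$ of this cone. It attains its minimum on $C/W_1$ on a compact set. Each $S\in H$ changes $\ell$ by a constant, which is zero because the minimum is preserved. The circumcentre of the set of minimisers is therefore fixed by $H$. Its preimage is a proper invariant affine subspace of $W$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:se}
Let $M=SE(n)/H$ with $H$ closed, and let $W$ be as in Lemma~\ref{lem:flat}. The following are equivalent:
\begin{enumerate}
\item $M$ has an almost global observer;
\item there is a stabilising field on $M$;
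\item $\dim W\le1$, or $H$ contains all translations parallel to $W$.
\end{enumerate}
\end{theorem}

\begin{proof}
Place the origin in $W$. Let $P$ be generated by $H$ and the identity component of the group of motions preserving $W$. Then $P=K\ltimes W$, where $K$ is an open subgroup of $S(O(W)\times O(W^\perp))$. Let $\fp$ be its Lie algebra. The submanifold $F=Py_0\cong P/H$ is connected, and it is compact by Lemma~\ref{lem:flat}. Clearly the first statement implies the second.

Assume the second statement, and take $L\colon M\to T$ from Lemma~\ref{lem:L}. The set $L(F)$ is compact and invariant, so $H$ acts boundedly on its span. Since $T_{y_0}L=\id$, this span contains $T_{y_0}F=\fp/\h$. Let $w\in W$ be a unit vector and let $\Omega\in\so(W)$. Lemma~\ref{lem:flat} provides $(R_j,p_j)\in H$ with $|p_j|\to\infty$ and $p_j/|p_j|\to w$. The elements $(R_j^{-1}\Omega R_j,0)$ are bounded in $\fp$. By \eqref{eq:Ad}, their images $(\Omega,-\Omega p_j)$ are bounded modulo $\h$. Dividing by $|p_j|$ gives $(0,\Omega w)\in\h$. For $\dim W\ge2$ the vectors $\Omega w$ span $W$, which proves the third statement.

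Assume the third statement. Then $(0,\Omega p)\in\h$ whenever $p\in W$ and $\Omega$ lies in the Lie algebra of $K$. By \eqref{eq:Ad}, $H$ acts boundedly on $\fp/\h$, so $F$ has a $P$-invariant metric. Theorem~\ref{thm:compact} gives a stabilising field $V_F$ on $F$ with a basin $B_F$ of full measure.

The manifold $\Gamma=SO(n)/K$ is a Grassmannian, oriented or not. Its tangent space at the base point consists of the skew matrices $\Omega$ with $\Omega W\subset W^\perp$ and $\Omega W^\perp\subset W$, and its geodesics through that point are $e^{t\Omega}K$. Let $D$ be the injectivity domain. All rotation angles of an element $\Omega\in D$ are less than $\pi$. Otherwise, replacing an angle $\vartheta\ge\pi$ by $\vartheta-2\pi$ would give a different geodesic with the same end point and no greater length. Hence the even power series $\sinh(\Omega)/\Omega$ is invertible on $W^\perp$. Odd powers of $\Omega$ map $W^\perp$ into $W$, so for $b\in W^\perp$
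\[
\exp(\Omega,b)P=(e^\Omega,0)\Bigl(I,\frac{1-e^{-\Omega}}{\Omega}b\Bigr)P
=(e^\Omega,0)\Bigl(I,\frac{\sinh\Omega}{\Omega}b\Bigr)P .
\]
Thus $(\Omega,b)\mapsto\exp(\Omega,b)P$ maps $D\times W^\perp$ diffeomorphically onto the part of $SE(n)/P$ that lies over the complement of the cut locus in $\Gamma$. Consequently
\[
D\times W^\perp\times F\to M,\qquad(\Omega,b,x)\mapsto\exp(\Omega,b)\,x,
\]
is a diffeomorphism onto an invariant open set of full measure. In these coordinates $H$ acts linearly on $(\Omega,b)$ by \eqref{eq:Ad}, and in the given way on $F$. The equations
\[
\dot\Omega=-\Omega,\qquad\dot b=-b,\qquad\dot x=V_F(x)
\]
therefore define a stabilising field with basin $D\times W^\perp\times B_F$. Apply Lemma~\ref{lem:slow} with $K$-invariant bump functions of $\Omega$, compactly supported in $D$. This yields an almost global observer.

The resulting field is complete. Indeed, it projects to a smooth field on the compact space $\Gamma$ that vanishes on the cut locus, $b$ obeys a linear equation with bounded coefficient, and $F$ is compact.
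\end{proof}

Almost global observers thus exist for affine subspaces of every dimension, oriented or not, and for helices and periodic rows of landmarks. They do not exist when the observed pattern is a planar lattice or a family of equally spaced parallel lines.

\subsection{Lifting the observer to the group}

Choose a smooth family $s(x)\colon T_xM\to\g$ of right inverses of $w\mapsto w_M(x)$, for example pseudo-inverses. Given an innovation $\alpha$, consider
\begin{equation}\label{eq:lift}
\dot{\hat X}=\hat X\bigl(u-s(\hat y)\alpha(\hat y,y)\bigr),\qquad\hat y=\hat X^{-1}y_0 .
\end{equation}

\begin{corollary}
Let $\alpha$ be the innovation of an almost global observer. For every $X(0)$, almost every $\hat X(0)$ and every input, the solution of \eqref{eq:lift} exists for all $t\ge0$, and the distance from $\hat XX^{-1}$ to $H$ in any left invariant Riemannian metric tends to zero.
\end{corollary}

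\begin{proof}
For almost every $\hat X(0)$, the initial error $X(0)\hat X(0)^{-1}y_0$ lies in the basin. Let $\hat y(t)$ be the corresponding solution of \eqref{eq:obs}. With this $\hat y(t)$, the first equation of \eqref{eq:lift} is a left invariant system with locally integrable input, so it has a global solution. The curves $\hat X^{-1}y_0$ and $\hat y$ solve the same projected system with the same initial value, and hence agree. Now $(\hat XX^{-1})^{-1}y_0=e\to y_0$. Using a local section of $G\to M$, we can write $\hat XX^{-1}=S(t)Z(t)$ with $S(t)\in H$ and $Z(t)\to1$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Example: Line estimation}\label{sec:example}

This section gives a closed form observer on a space with no invariant metric. A rigid body with measured angular and linear velocities $\omega,v\in\R^3$ observes a fixed oriented line. Write the direction $d$ and moment $m$ of the line in the body frame as a dual vector $y=d+\varepsilon m$, where $\varepsilon^2=0$. With the bilinear extension of the scalar product,
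\[
M=\{y:\langle y,y\rangle=1\},\qquad(R,p)y=Ry+\varepsilon\,p\times Ry,\qquad\dot y=-(\omega+\varepsilon v)\times y .
\]
Let $y_0=d_0$ be a line through the origin. Translation by $td_0$ fixes $y_0$ and acts on $T=\{z:\langle z,y_0\rangle=0\}$ by $z\mapsto z+\varepsilon t\,d_0\times z$. The isotropy representation is unbounded, so the design of \cite{LTM08} is unavailable. Theorem~\ref{thm:se} applies with $\dim W=1$.

An explicit observer is obtained by applying the classical transference principle of line geometry \cite{Selig} to the direction filter of \cite{Metni}:
\begin{equation}\label{eq:line}
\dot{\hat y}=-(\omega+\varepsilon v)\times\hat y+k\bigl(y-\langle\hat y,y\rangle\hat y\bigr),\qquad k>0 .
\end{equation}
The action is linear over the dual numbers and preserves $\langle\cdot,\cdot\rangle$, so the innovation is equivariant. For $c=\langle e,y_0\rangle$ and $e^\perp=e-cy_0$, the error dynamics are
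\begin{equation}\label{eq:c}
\dot c=k(1-c^2),\qquad\dot e^\perp=-kc\,e^\perp .
\end{equation}
The dual number $1+c$ is invertible unless the line $e$ is antiparallel to $y_0$. On the complement of this set of codimension two, the mutually inverse maps
\[
z=\frac{e^\perp}{1+c},\qquad e=\frac{(1-\langle z,z\rangle)y_0+2z}{1+\langle z,z\rangle}
\]
exhibit the linear cell of Theorem~\ref{thm:cell}. Equation \eqref{eq:c} gives $\dot z=-kz$. Hence \eqref{eq:line} is an almost global observer. Its state space has dimension four, compared with six for an observer on $SE(3)$.

The same innovation can be used on the real quadric $\langle y,y\rangle=1$ for a form of signature $(p,q)$, with $p\ge2$, $q\ge1$ and $G=SO_0(p,q)$. Now \eqref{eq:c} shows that the basin is $\{c>-1\}$, which misses an open set. No other stabilising field does better, up to a null set. Indeed, the fixed point $-y_0$ is not regular, and it lies in the orbit closure of every point with $c=-1$, since $e^\perp$ is then a null vector. Every chamber therefore lies on one side of $\{c=-1\}$, so $M^+\subset\{c>-1\}$ and Theorem~\ref{thm:red} applies.

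%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:conclusions}

We have replaced the metric and cost hypotheses of \cite{LTM08} by necessary and sufficient conditions for three classes of output spaces: compact spaces, real algebraic spaces with reductive stabiliser, and all homogeneous spaces of $SE(n)$. The resulting observers evolve on the minimal realisation, have autonomous error, and lift to observers on the group whose error approaches the unobservable subgroup. On an arbitrary homogeneous space, a linear cell of full measure is necessary for an almost global observer with complete error flow. It is also sufficient if the innovation may be singular on a null set. Whether such a singularity can always be avoided outside the three classes is left open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
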